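# Depth of successive global minima in the expansion of a random matrix in configuration vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric zero-diagonal matrix can be expanded in outer products of binary vectors by repeatedly finding the global minimum of its quadratic functional and subtracting the corresponding term. We ask how the depth of the minimum changes along this process for an $N\times N$ Sherrington–Kirkpatrick matrix. We prove that after $tN$ steps, with $t$ small, the depth has fallen by an amount of exact order $t^{5/6}$, although the variance of the matrix elements has fallen only by $O(t)$. Two properties of the energy surface produce this law. No perturbation of rank $tN$ and bounded norm can reduce the depth by more than order $t^{5/6}$. Conversely, any $tN$ nearly orthogonal configurations miss the optimum by at least this order on average.

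## I. Introduction

In binary optimization it is often useful to modify the energy surface itself. While studying one such modification, Karandashev and Kryzhanovsky [1], following [2], describe the matrix of the problem by a greedy expansion. One finds the global minimum, subtracts its outer product with the weight that makes the remainder uncorrelated with it, and repeats. The weight of each term is the depth of the global minimum of the current remainder.

The purpose of this paper is to find how these weights decrease. In [1] the first remainder is regarded as a new random matrix of smaller variance. If every remainder were again a Sherrington–Kirkpatrick (SK) matrix, the loss of depth after $tN$ steps would be linear in $t$. For continuous variables on a sphere the procedure lists the eigenvalues, and the loss is of order $t^{2/3}$. We show that for binary variables it is of order $t^{5/6}$.

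The procedure is related to unlearning in neural networks [3], to cut decompositions [4,5], and to the pattern expansion of spin glasses [6]. The general estimates we know for such procedures come from the decrease of the Frobenius norm [4,5] and do not detect the exponent. The SK model is known to have exponentially many deep minima with pairwise overlaps below any fixed constant [7]. That is not enough here, because a sum of $tN$ outer products is sensitive to overlaps of order $N^{-1/2}$.

Our construction of deep configurations is a version of the incremental algorithms of [8]. It is closest to that of Jekel, Sandhu and Shi [9], from whom we take two ideas: Gaussian steps shaped by a resolvent, and freeness uniformly over diagonal matrices. We extend the construction to arbitrary perturbations of linear rank that depend on the matrix, with the optimal loss. The opposite bound combines two known scalings. One is the weight of low-energy states near the spectral edge, predicted in [10]. The other is the fifth-order law for large deviations, predicted in [11] and proved in [12]. We extend the upper bound in that law from one configuration to $tN$ configurations.

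Two recent preprints are used as inputs: the structure of the zero-temperature Parisi solution [13], and the free energy of orthogonally invariant models [14]. The second is needed only for the lower bounds on the loss.

Section II defines the expansion and states the results. Section III collects the basic relations. Sections IV and V bound the loss from above and from below, and Section VI applies these bounds to the expansion.

## II. The expansion and the main results

Let $J$ be a symmetric Gaussian matrix with independent centered elements of variance $1/N$ above the diagonal and $2/N$ on it. The SK matrix $T$ is $J$ with the diagonal set to zero. For a symmetric matrix $M$, the depth of the global minimum of $-S^{\top}MS/N$ is
$$e(M)=\frac1N\max_{S\in\{\pm1\}^N}S^{\top}MS .$$
Both $e(T)$ and $e(J)$ converge to $e_*\approx1.526$, twice the Parisi constant.

Put $T^{(0)}=T$. Let $S_m$ be any maximizer of $S^{\top}T^{(m)}S$, and set
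$$T^{(m+1)}=T^{(m)}-\frac{w_m}{N}\,(S_mS_m^{\top}-I),\qquad w_m=\frac{S_m^{\top}T^{(m)}S_m}{N-1}.\tag{1}$$
This is the expansion of [1], with the global minimum taken at every step. In the notation used there, $w_m=\sqrt N\,r_m$. Each step lowers $\operatorname{Tr}(T^{(m)})^2$, initially about $N$, by $w_m^2(1-1/N)$.

We write $\tau=N^{-1}\operatorname{Tr}$ and $\|M\|_2^2=\tau(M^*M)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants. In the three theorems, $t>0$ is fixed and below an absolute constant, $m=\lfloor tN\rfloor$, and the assertions hold with probability tending to one as $N\to\infty$.

**Theorem 1.** $\quad c\,t^{5/6}\le e_*-w_m\le C\,t^{5/6}.$

**Theorem 2.** Simultaneously for all $A\succeq0$ of rank at most $tN$ with $\omega:=\|(A-2)_+\|_2\le1$,
$$e(J-A)\ge e_*-C\,(t^{5/6}+\omega).\tag{2}$$
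There is such an $A$ with $\omega=0$ and $e(J-A)\le e_*-c\,t^{5/6}$.

Note that $\omega=0$ whenever $\|A\|\le2$. The number 2 can be replaced by any other constant, at the price of changing $C$.

Regard $m$ configurations as the columns of a matrix $\mathbf S$. We call this family *$\delta$-orthogonal* if $\|\mathbf S^{\top}\mathbf S/N-I\|_F^2\le\delta m$, and *$\delta$-deep* if $\operatorname{Tr}\mathbf S^{\top}J\mathbf S\ge mN(e_*-\delta)$.

**Theorem 3.** A $\delta$-orthogonal, $\delta$-deep family of $m$ configurations exists for $\delta=Ct^{5/6}$. None exists for $\delta=ct^{5/6}$.

## III. Basic relations

### A. The Parisi solution

By [15], $e_*/2$ is the minimum of $\Phi(0,0)-\frac12\int_0^1q\gamma(q)\,dq$ over nonnegative, nondecreasing, integrable $\gamma$, where
$$\Phi_q+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=|x|.$$
From now on $\gamma$ is the minimizer, and
$$dX_q=\gamma\,\Phi_x(q,X_q)\,dq+dW_q,\qquad X_0=0.\tag{3}$$
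We use the following facts from [13, Theorem 1.3, Proposition 3.2, Lemmas 3.1, 3.3, 3.4].

- The function $\gamma$ is smooth and strictly increasing on $[0,1)$, and $\gamma(0)=0$.
- For $q<1$, $\Phi$ is even in $x$, $|\Phi_x|<1$, $\Phi_{xx}>0$, and $\Phi_{xxx}\le0$ on $x>0$. Its spatial derivatives are bounded away from $q=1$.
- For $q<1$, $\mathbb E\,\Phi_x(q,X_q)^2=q$.

Put $a_q=\Phi_{xx}(q,X_q)$ and $\chi(q)=\mathbb Ea_q$. Itô's formula gives $d\Phi_x=a\,dW$ and $da=-\gamma a^2dq+\Phi_{xxx}dW$. In the Appendix we deduce
$$\mathbb Ea_q^2=1,\qquad\chi(q)=1-\int_0^q\gamma,\qquad e_*=2\int_0^1\chi,\qquad cq\le\gamma(q)\le Cq\ \ (q\le\tfrac12).\tag{4}$$

### B. Orthogonally invariant matrices

For a compactly supported law $\mu$ and $x>0$, put
$$\psi_\mu(z)=\int\frac{\mu(d\lambda)}{z-\lambda},\qquad z_\mu(x)=\inf\{z>\max\operatorname{supp}\mu:\psi_\mu(z)\le x\}.$$
Let $R_\mu(x)=z_\mu(x)-1/x$, extended continuously to $x=0$.

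Suppose that $M$ has Haar eigenvectors, that its spectral law tends to $\mu$, and that its extreme eigenvalues tend to the edges of $\mu$. The main theorem of [14] states that almost surely
$$\frac1N\log\Big(2^{-N}\sum_Se^{S^{\top}MS/2}\Big)\to\inf_p\Big\{\mathcal S(p)+\frac12\int_0^1R_\mu(D_p(r))\,dr\Big\}.\tag{5}$$
Here $p$ ranges over nondecreasing functions from $(0,1)$ to $[0,1]$. We need only that the functional $\mathcal S$ and the functions $D_p$, with values in $[0,1]$, do not depend on $\mu$. The limit is therefore increasing and concave in $R_\mu$.

### C. Resolvents

We identify vectors with diagonal matrices and write $\bar b=\tau(b)$. For a positive vector $b$ with $\|b\|_2<1$, put
$$L(b)=b^{-1}+\bar b-J,\qquad G(b)=\max\{L(b),\kappa\}^{-1},\qquad\kappa=\frac{(1-\|b\|_2)^2}{\max_ib_i}.$$
The maximum is applied to the eigenvalues. Errors in matrix identities are measured in $\|\cdot\|_2$.

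**Lemma 1.** Almost surely the following hold as $N\to\infty$. They are uniform over vectors such that $b^{\pm1},b'^{\pm1},\zeta$ have bounded entries and $\|b\|_2,\|b'\|_2$ are bounded away from 1.

(a) $G(b)^{-1}=L(b)+o(1)$.

(b) $\displaystyle\tau\big(\zeta G(b)\zeta G(b')\big)=\overline{\zeta^2bb'}+\frac{(\overline{\zeta bb'})^2}{1-\overline{bb'}}+o(1)$.

(c) $\displaystyle\tau G(b)=\bar b+o(1),\quad\operatorname{diag}G(b)^2=\frac{b^2}{1-\overline{b^2}}+o(1),\quad\tau G(b)^3=\frac{\overline{b^3}}{(1-\overline{b^2})^3}+o(1)$.

(d) For small real $\theta$,
$$\big\|G(b')-G(b)-\theta(1-\overline{b^2})G(b)^2\big\|_2\le C'\big(\theta^2+\|b'-b-\theta b^2\|_2\big)+o(1),$$
where $C'$ does not depend on the lower bound for the entries of $b,b'$.

The proof is in the Appendix. Until the end of Section IV we fix a sequence $J$ for which Lemma 1 holds, $\|J\|\to2$, and $\max_i|J_{ii}|\to0$. Expectations refer to the following walk.

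### D. A random walk in the cube

Fix $q_1<1$, a grid of step $h$ on $[0,q_1]$, and $\varepsilon>0$. Let $X_1,\dots,X_N$ solve (3) with correlated standard Brownian motions. Put
$$a_i=\Phi_{xx}(q,X_i),\qquad\alpha=\frac{a+\varepsilon}{\|a+\varepsilon\|_2}.$$
At each grid time we choose $\Sigma_q\succeq0$ with diagonal $\alpha^2$, and with operator norm bounded independently of $N,h,\varepsilon$. During the next step the Brownian motions have correlation matrix $\Gamma=\alpha^{-1}\Sigma_q\alpha^{-1}$. If $\|a\|_2<1/2$, we take $\Gamma=I$ instead. Each coordinate has exactly the law (3).

We take limits in the order $N\to\infty$, $h\to0$, $\varepsilon\to0$. The symbols $o(1)$ and $o(h)=h\,o(1)$ refer to this order. In integrals, quantities defined on the grid are constant on each step.

Let $\phi$ be Lipschitz and let $\zeta$ be a bounded vector known at time $q<q'$. Then $\overline{\zeta\phi(X_{q'})}$ has conditional variance $O(1/N)$. Indeed, the conditional expectation of $\phi(X_i(q'))$ is a Lipschitz function of the current value of $X_i$, and $\|\Gamma\|$ is bounded in $N$. In particular $\|a\|_2\to1$ in probability, and the event $\|a\|_2<1/2$ can be ignored.

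Fix $\rho<1$ and let $b=\rho\alpha_{q'}$. With $\mathbb E_q$ denoting conditional expectation, we have
$$\|\mathbb E_qG(b)-G(\mathbb E_qb)\|_2\to0\qquad(N\to\infty).$$
To see this, expand the square using a conditionally independent copy $b'$ and apply Lemma 1(b) with $\zeta=1$. All three scalar products that appear concentrate at $\|\mathbb E_qb\|_2^2$, so the terms cancel. The same argument applies to $b+\theta b^2$ for small $\theta$.

Now write $G=G(\rho\alpha_q)$ and $\beta=\rho\chi(q)$. The equation for $da$ and Lemma 1(d) give
$$\mathbb E_qG(\rho\alpha_{q+h})=G-h\gamma(q)\,\rho^{-1}(1-\rho^2)\,G^2+o(h).\tag{6}$$
Averaging from time zero, and taking a difference quotient in $\theta$, gives
$$\mathbb EG=G(\beta)+o(1),\qquad(\rho^{-2}-1)\,\mathbb EG^2=(\beta^{-2}-1)\,G(\beta)^2+o(1).\tag{7}$$

The vector $x=\Phi_x(q_1,X)=\int a\,dW$ lies in $[-1,1]^N$. Round its coordinates independently to signs with mean $x$. For any symmetric $M$ with bounded $\|M\|_2$, this yields
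$$e(M)\ge\int_0^{q_1}\mathbb E\,\tau(M\Sigma_q)\,dq-\overline{(\operatorname{diag}M)_-}-o(1).\tag{8}$$
Here we replaced the covariance $a\Gamma a$ by $\Sigma_q$. This is allowed because $\|(a/\alpha-1)\Sigma_q\|_2^2\le\|\Sigma_q\|\,\|a-\alpha\|_2^2$ at grid times, while $a$ changes by $O(\sqrt h)$ in mean square norm during a step.

A matrix $\Sigma\succeq0$ with a wrong diagonal $d^2$ is repaired by
$$\Sigma'=(1+\xi)\Sigma(1+\xi)+n,\qquad1+\xi=\min(\alpha/d,2),\qquad n=\alpha^2-(1+\xi)^2d^2.\tag{9}$$
Then $\Sigma'$ has diagonal $\alpha^2$. Checking the cases $d\ge\alpha/2$ and $d<\alpha/2$ gives, entrywise,
$$|\xi|\le1,\qquad|\xi|d\le|\alpha-d|,\qquad|\xi|\alpha\le2|\alpha-d|,\qquad0\le n\le4(\alpha-d)^2.\tag{10}$$

A *free step* uses the repair of $(\rho^{-2}-1)G^2$. By Lemma 1(c), the repair changes this matrix by $o(1)$. So (7) and Lemma 1(c) give
$$\mathbb E\Sigma_q=\nu_\beta(J)+o(1),\qquad\nu_\beta(\lambda)=\frac{1-\beta^2}{(1-\beta\lambda+\beta^2)^2},\qquad\tau(J\nu_\beta(J))=2\beta+o(1).\tag{11}$$

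## IV. Stability of the depth under low-rank transformations

We prove (2) for an arbitrary sequence of admissible matrices $A$, which gives the simultaneous statement. Note that $\|A\|_2\le3$ and $\tau(A)\le2t+\omega$.

### A. The cost of one step

Let $q\le1/2$, so that $\alpha\le C$. For $0<s\le1/2$ put
$$b=(1-s)\alpha,\qquad G=G(b),\qquad G_A=(G^{-1}+A)^{-1}.$$
Call the scale $s$ *good* if $\tau(G-G_A)\le c_0s$, where $c_0$ is a small absolute constant. The matrix $G-G_A\succeq0$ has rank at most $tN$ and norm at most $\|G\|\le C/s^2$. Hence $s_0=C_0t^{1/3}$ is always good, for a suitable constant $C_0$.

**Lemma 2.** If $s$ is good, there is $\Sigma'\succeq0$ with diagonal $\alpha^2$ and $\|\Sigma'\|\le Cs^{-3}$ such that
$$\tau\big((J-A)\Sigma'\big)\ge2\bar\alpha-C(s^2+\omega).$$

*Proof.* We take $N$ large and absorb the errors of Lemma 1. That lemma gives $\tau G^3\ge cs^{-3}$ and $\tau G_A^2\le\tau G^2\le C/s$. Also
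$$\tau(G^3-G_A^3)\le3\|G\|^2\,\tau(G-G_A),$$
so $\tau G_A^3\ge cs^{-3}$ if $c_0$ is small. Thus $\Sigma=G_A^3/\tau(G_A^3)$ satisfies
$$\tau\Sigma=1,\qquad\tau\big((G^{-1}+A)\Sigma\big)\le Cs^2,\qquad\Sigma\preceq Cs^{-1}G.\tag{12}$$

Let $d^2$ be the diagonal of $\Sigma$. For $b'=(d+\theta)/(1+2\theta)$ with $\theta>0$, Lemma 1(a) gives $\tau(L(b')\Sigma)\ge-o(1)$. Letting $\theta\to0$, we obtain $\tau(J\Sigma)\le2\bar d+o(1)$. Consequently
$$Cs^2\ge\tau(L(b)\Sigma)=\overline{d^2/b}+\bar b-\tau(J\Sigma)\ge\overline{(d-b)^2/b}-o(1).$$
It follows that $\overline{(d-\alpha)^2/\alpha}\le Cs^2$.

Define $\Sigma'$ by (9). Then $\Sigma'\preceq2\Sigma+Z$, where $Z=2\xi\Sigma\xi+n\succeq0$ has diagonal at most $6(\alpha-d)^2$. By (10), (12) and Lemma 1(b),
$$\|\xi\Sigma\xi\|_2^2\le Cs^{-2}\tau(\xi^2G\xi^2G)\le Cs^{-2}\Big(\overline{\xi^4b^2}+s^{-1}\big(\overline{\xi^2b^2}\big)^2\Big)+o(1)\le C.$$
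Hence $\|Z\|_2\le C$. Since $G^{-1}+A\preceq b^{-1}+C+(A-2)_+$, we get
$$\tau\big((L(b)+A)\Sigma'\big)\le\tau\big((G^{-1}+A)(2\Sigma+Z)\big)\le C(s^2+\omega).$$
Finally, $\tau((b^{-1}+\bar b)\Sigma')=\big((1-s)^{-1}+1-s\big)\bar\alpha\ge2\bar\alpha$. Subtracting proves the lemma. ∎

Using $s_0$ at every step would give the loss $t^{2/3}$. The improvement comes from the fact that a fixed $A$ cannot keep smaller scales bad for long.

### B. The duration of bad scales

**Lemma 3.** For $s\le s_0$, let $p_s(q)$ be the probability that $s$ is not good at time $q$. Whatever matrices $\Sigma_q$ the walk uses,
$$\int_0^{1/2}p_s(q)\,dq\le C\,\frac{\sqrt t}{s}\,\log\Big(2+\frac t{s^3}\Big)+o(1).$$

*Proof.* Put
$$V=A^{1/2},\qquad G_s=G((1-s)\alpha_q),\qquad M_s=I+VG_sV,\qquad U_q=\tau\log M_s.$$
We use $U_q$ as a potential, in the spirit of barrier arguments [16]. It is concave in $G_s$, with gradient $F=VM_s^{-1}V$. We have $0\preceq F\preceq A$, and the Woodbury identity gives $G_sFG_s=G_s-G_A$. Concavity and (6) therefore imply
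$$\mathbb EU_{q+h}\le\mathbb EU_q-h\gamma(q)\,s\,\mathbb E\tau(G_s-G_A)+o(h).$$
Summing over steps,
$$c_0s^2\int_0^q\gamma\,p_s\le U_0-\mathbb EU_q+o(1).\tag{13}$$
We claim that
$$U_0-\mathbb EU_q\le Ct\log(2+q^2/s)+o(1).\tag{14}$$

*Concentration at a coarser scale.* Let $s_1=\max(s,q^2)$ and $s_1\le s'\le1/2$. Put
$$H=G((1-s')\chi(q)),\qquad\hat M=I+VHV,\qquad P=H^{1/2}V\hat M^{-1/2}.$$
The matrix $P$ is deterministic, with norm at most 1 and rank at most $tN$. By (7) and (4),
$$\mathbb E(G_{s'}-H)^2=vH^2+o(1),\qquad v=\frac{\chi^{-2}-1}{1-(1-s')^2}\le\frac{Cq^2}{s'}.$$
Consider the analytic function
$$z\mapsto P^{\top}H^{-z}(G_{s'}-H)H^{z-1}P,\qquad0\le\operatorname{Re}z\le1.$$
On $\operatorname{Re}z=1$ we discard the contraction $H^{z-1}P$ and find that $\mathbb E\|\cdot\|_2^2\le vt+o(1)$. Taking adjoints gives the same bound on $\operatorname{Re}z=0$. The three-lines theorem at $z=1/2$ yields
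$$\mathbb E\big\|\hat M^{-1/2}M_{s'}\hat M^{-1/2}-I\big\|_2^2\le Ctq^2/s'+o(1).$$
Thus $M_{s'}\ge\hat M/2$ as quadratic forms on a subspace of expected codimension at most $CNtq^2/s'+o(N)$.

*Comparison of scales.* Let $\rho=1-s$, $\rho'=1-s'$ and $1/\rho''=2/\rho'-1/\rho$. Then
$$L(\rho\alpha)=2L(\rho'\alpha)-L(\rho''\alpha)+O(s'^2)\,I.$$
Since $G_{s'}^{-1}\succeq cs'^2$, Lemma 1(a) gives $G_s^{-1}\preceq CG_{s'}^{-1}$ up to a matrix of rank $o(N)$. Therefore $M_s\succeq cM_{s'}$ up to rank $o(N)$.

Let $M^0=I+VG(1-s)V$ be the value of $M_s$ at time zero. For scalar $\beta$ we have $G(\beta)^{-1}=(1-\beta)^2/\beta+(2-J)_+$. Hence $\hat M\succeq c(s/s')^2M^0$.

*Counting eigenvalues.* Put $Q=(M^0)^{-1/2}M_s(M^0)^{-1/2}$, so that $U_0-U_q=-\tau\log Q$. At most $tN$ eigenvalues of $Q$ differ from 1. Apply the preceding estimates with $s'=2^js_1\le1/2$. The expected fraction of eigenvalues below $c4^{-j}(s/s_1)^2$ is at most $Ct2^{-j}+o(1)$. So the eigenvalues above the last of these thresholds contribute at most $Ct\log(2s_1/s)+o(1)$.

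The remaining eigenvalues form a fraction $p$ with $\mathbb Ep\le Ctq^2+o(1)$. We have $Q\succeq(M^0)^{-1}$ and $\tau M^0\le C/s^2$. By Jensen's inequality and $t\ge cs^3$, their contribution is at most
$$\mathbb E\,p\log\frac{C}{s^2p}\le Ct\Big(1+q^2\log\frac1s\Big)+o(1).$$
Since $q^2\log(1/s)\le1+\log(2+q^2/s)$, this proves (14).

Finally, put $q_s=\sqrt t/s$ and use $p_s\le1$ on $[0,q_s]$. By (13), (14) and $\gamma(q)\ge cq$, the integral of $p_s$ over $[2^jq_s,2^{j+1}q_s]\cap[0,1/2]$ is at most
$$C2^{-j}q_s\log(2+4^{j+1}t/s^3)+o(1).$$
Summation over $j$ proves the lemma. ∎

### C. The total loss

Consider the scales $s_0,s_0/2,\dots$, ending with the first one below $\sqrt t$. For $q<1/2$, use Lemma 2 with the smallest good scale $s(q)$. Either $s(q)$ is the last scale or $s(q)/2$ is bad. By Lemma 3,
$$\int_0^{1/2}\mathbb E\,s(q)^2\,dq\le t+C\sqrt t\sum_ss\log(2+t/s^3)+o(1)\le Ct^{5/6}.$$

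For $1/2\le q\le q_1=1-t$, use free steps with $\rho=1-t$. Here $\beta\le\chi(1/2)<1$, so $\|\nu_\beta(J)\|\le C$. By (11),
$$\mathbb E\,\tau\big((J-A)\Sigma_q\big)\ge2\chi(q)-C(t+\omega)-o(1).$$
The rounding term in (8) is at most $\tau(A)+o(1)$. Substituting these bounds into (8) and using $e_*=2\int_0^1\chi$ proves (2).

## V. The shortage of orthogonal deep minima

### A. The shift of the spectral edge

For small $\eta>0$, put $f(\lambda)=(\lambda-2+\eta)_+$ and $J_\pm=J\pm f(J)$. Let $\mu_0$ be the semicircle law and $\mu_\pm$ the limiting spectral laws of $J_\pm$. The interval $[2-\eta,2]$ has $\mu_0$-mass of order $\eta^{3/2}$.

**Lemma 4.** With probability tending to one, $e(J_-)\le e_*-c_1\eta^{5/4}$.

*Proof.* Apply (8) to $J_+$, using free steps throughout, and let $\rho,q_1\to1$. For $\eta^{1/4}\le q\le2\eta^{1/4}$, relation (4) gives $1-\chi(q)\asymp\sqrt\eta$. For these $q$ we have $\nu_\chi\ge c\eta^{-3/2}$ on $[2-\eta,2]$, and hence $\int f\nu_\chi\,d\mu_0\ge c\eta$. By (11),
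$$\liminf e(J_+)\ge e_*+c\eta^{5/4}.\tag{15}$$

We next compare the transforms of the three laws, and show that
$$z_0(x)-z_-(x)\ge c\,\big(z_+(x)-z_0(x)\big)\qquad(x>0).\tag{16}$$
Put
$$z=z_0(x),\qquad u=z-2+\eta,\qquad k=\int\frac{\mu_0(d\lambda)}{(z+\eta-\lambda)^2},\qquad\vartheta=\frac{\eta^{5/2}}{u^2k}.$$
Since $k\ge c\eta^{3/2}/u^2$, we have $\vartheta\le C\eta$. Also $\psi_0(z)-\psi_-(z)\ge c\eta^{5/2}/u^2$, and $|\psi_-'|\le16k$ on $[z-\eta/2,z]$. Therefore $z_-(x)\le z-c\vartheta$.

On the other side, $z_+(x)\le z+\eta$ always holds. If $z\le2+2\eta$, then $k\le C\eta^{-1/2}$ and $\vartheta\ge c\eta$. If $z>2+2\eta$, then $\psi_+(z)-\psi_0(z)\le C\eta^{5/2}/u^2$, and $|\psi_+'|\ge k$ on $[z,z+\eta]$. In both cases $z_+(x)\le z+C\vartheta$. This proves (16).

Inequality (16) says that $R_0\ge(R_-+cR_+)/(1+c)$. It is preserved when all three matrices are multiplied by an inverse temperature $\theta$. Condition on the eigenvalues of $J$ and apply (5). By monotonicity and concavity, the three limits in (5) satisfy the same inequality.

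For the matrix $\theta M$, the left side of (5) differs from $\theta e(M)/2$ by at most $\log2$. Letting $\theta\to\infty$, we find that the limits $e_\pm$ of $e(J_\pm)$ exist and that $e_*-e_-\ge c(e_+-e_*)$. Now use (15). ∎

For $\eta=ct^{2/3}$, the matrix $A=f(J)$ has rank at most $tN$ and norm below 2. This completes the proof of Theorem 2.

### B. Large deviations for a family

**Lemma 5.** Let $t\le\delta\le1$ and $x>0$, and let $g_0>0$ be below a small absolute constant. The probability that $\|J\|\le3$ and some $\delta$-orthogonal family satisfies
$$\frac{\operatorname{Tr}\mathbf S^{\top}J\mathbf S}{mN}\ge e_*+C_1\Big(g_0^5+\delta+t\log\frac1t\Big)+x$$
is at most $\exp(-g_0xmN/2)$.

*Proof.* We adapt Guerra's comparison [17] so that the trial covariance depends on the Gram matrix of the family. This makes the error linear in $\delta$. Below, $\langle\cdot,\cdot\rangle$ is the Frobenius product.

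*Step 1: truncation.* Let $\Delta=\mathbf S^{\top}\mathbf S/N-I$. Obtain $Y$ from $\mathbf S$ by replacing each singular value $\sqrt{N(1+\lambda)}$ with $|\lambda|>1/2$ by $\sqrt N$. Put
$$\tilde\Delta=Y^{\top}Y/N-I,\qquad K=(I+2\tilde\Delta)^{1/2}-I.$$
The eigenvalues $\lambda$ of $\Delta$ satisfy $\sum\lambda=0$ and $\sum\lambda^2\le\delta m$. Hence $\|K\|\le1$ and
$$\frac{\|Y-\mathbf S\|_*}{\sqrt N}+\frac{\|YY^{\top}-\mathbf S\mathbf S^{\top}\|_*}{N}+\|K\|_F^2+|\operatorname{Tr}K|+|\operatorname{Tr}\tilde\Delta|\le C\delta m.\tag{17}$$
By (17) and Markov's inequality, it suffices to prove
$$\Lambda:=\frac1{g_0mN}\log\mathbb E\exp\Big(\frac{g_0}2\max_{\mathbf S}\operatorname{Tr}Y^{\top}JY\Big)\le\frac{e_*}2+C\Big(g_0^5+\delta+t\log\frac1t\Big).\tag{18}$$

*Step 2: comparison.* Put $g=\max(\gamma,g_0)$. Let $B_q=I+K$ for $q<1/2$ and $B_q=I$ otherwise. Then $\int_0^1B_q^2\,dq=Y^{\top}Y/N$.

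First replace $g$ by a step function with increasing values $g_1,g_2,\dots$ exceeding $g_0$. Take a Ruelle cascade with weights $v_\sigma$ and parameters $g_0/\theta,g_1/\theta,\dots$, where $\theta$ is large. Its first level carries independent copies $J^{\sigma_1}$ of $J$. The other levels carry the increments, over the successive steps of $g$, of an $N\times m$ Brownian motion $W^\sigma$. Recall that $\theta^{-1}\mathbb E\log\sum_\sigma v_\sigma e^{\theta F_\sigma}$ is computed by applying $g_j^{-1}\log\mathbb E\,e^{g_j(\cdot)}$ to $F$ level by level [17].

For pairs $(\mathbf S,\sigma)$ and $(\mathbf S',\sigma')$, let $q$ be the time at which their Brownian motions separate. Put
$$O=Y^{\top}Y'/N,\qquad Q_q=\int_0^qB_rB'_r\,dr.$$
Let $y(\mathbf S,\sigma)$ be an independent Gaussian field with covariance $\frac N2\|Q_q\|_F^2$. It exists as a sum of independent increments over the levels, because
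$$\|Q_q\|_F^2=\int_0^q\!\!\int_0^q\langle B_rB_{r'},B'_rB'_{r'}\rangle\,dr\,dr'.$$
Compare the two fields
$$\tfrac12\operatorname{Tr}Y^{\top}J^{\sigma_1}Y+y(\mathbf S,\sigma)\qquad\text{and}\qquad\int_0^1\langle YB_q,dW_q^\sigma\rangle.$$
The covariance of the first exceeds that of the second by $\frac N2\|O-Q_q\|_F^2\,\mathbf 1_{\sigma_1=\sigma_1'}$. This vanishes for identical pairs. By Gaussian interpolation, the first field has the smaller expected logarithm of the partition function.

Let $\theta\to\infty$. For the first field, keep only a maximizer for $J^{\sigma_1}$. The field $y$ then contributes
$$\frac N4\int g\,d\|Q_q\|_F^2\ge mN\Big(\frac12\int_0^1qg\,dq-C\delta\Big),$$
by (17). For the second field, use the stochastic control representation of the recursion [18]. We obtain
$$\Lambda\le\frac{\mathcal V}{mN}-\frac12\int_0^1qg\,dq+C\delta,\tag{19}$$
$$\mathcal V=\sup_u\mathbb E\Big[\max_{\mathbf S}\langle Y,X_1+X_{1/2}K\rangle-\frac12\int_0^1g\|u\|_F^2\,dq\Big].$$
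Here $u$ is adapted and $X_q=W_q+\int_0^qgu$.

For a given random choice of $\mathbf S$, the best control is $u_q=\mathbb E_q(YB_q)$. We may therefore restrict to $\|u_q\|\le2\sqrt N$, and then $\mathbb E\|X_q\|^2\le CN$. The restriction also makes $\mathcal V$ continuous in $g\in L^1$. So (19) holds for $g=\max(\gamma,g_0)$.

*Step 3: the interval $[1/2,1]$.* Choose a Frobenius $\delta\sqrt m$-net $\mathcal K$ among the matrices $K$, with $\log|\mathcal K|\le Cm^2\log(1/t)$. By (17), replacing $Y$ by $\mathbf S$ and $K$ by a net point costs at most $C\delta mN$. The terminal reward is then at most
$$\max_{K\in\mathcal K}\sum_{ij}\big|(X_1+X_{1/2}K)_{ij}\big|.$$
On $[1/2,1)$ we have $g=\gamma\ge\gamma_1:=\gamma(1/2)$. Bound the maximum by $\gamma_1^{-1}\log\sum_Ke^{\gamma_1(\cdot)}$. For step approximations of $\gamma$, Minkowski's inequality moves this sum outside each level of the recursion. Writing $X=X_{1/2}$, the value at time $1/2$ is therefore at most
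$$\max_K\sum_{ij}\Phi\big(\tfrac12,(X+XK)_{ij}\big)+\gamma_1^{-1}\log|\mathcal K|.$$
By Taylor's formula, the first term is at most
$$\sum_{ij}\Phi(\tfrac12,X_{ij})+\max_K\langle\Phi_x(X),XK\rangle+C\delta m\|X\|^2,$$
where $\Phi_x$ acts entrywise.

*Step 4: the interval $[0,1/2]$.* Put
$$D=\frac1{mN}\,\mathbb E\int_0^{1/2}g\,\|u-\Phi_x(X_q)\|_F^2\,dq.$$
Apply Itô's formula to $\sum_{ij}\Phi(q,(X_q)_{ij})$ and use (19). Up to an error $C(\delta+t\log(1/t))$, the quantity $\Lambda-e_*/2$ is at most the supremum over $u$ of $-D/2+I_1+I_2$, where
$$I_1=\frac12\int_0^{1/2}(g-\gamma)\Big(\frac{\mathbb E\|\Phi_x(X_q)\|_F^2}{mN}-q\Big)dq,\qquad I_2=\frac{\mathbb E\max_K\langle\Phi_x(X),XK\rangle}{mN}.$$

Let $X^0$ solve (3) entrywise with the same $W$. By (4), $g-\gamma$ is at most $g_0$ and vanishes for $q\ge Cg_0$. Gronwall's inequality gives
$$\Xi_q:=\Big(\frac{\mathbb E\|X_q-X_q^0\|_F^2}{mN}\Big)^{1/2}\le C\Big(D\int_0^qg\Big)^{1/2}+Cg_0^{5/2}.$$
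Since $\mathbb E\|\Phi_x(X_q^0)\|_F^2=qmN$, it follows that
$$I_1\le Cg_0\int_0^{Cg_0}\big(\sqrt q\,\Xi_q+\Xi_q^2\big)\,dq\le D/4+Cg_0^5.$$

The entries of $\Phi_x(X^0)$ are independent, centered and bounded, so $\mathbb E\|\Phi_x(X^0)\|^2\le CN$. Replacing $X$ by $X^0$ changes $\langle\Phi_x(X),XK\rangle$ by at most
$$C\|X-X^0\|_F\,\|K\|_F\,\big(\|X\|+\|\Phi_x(X^0)\|\big).$$
Moreover, $(X^0)^{\top}\Phi_x(X^0)$ has mean $O(N)\,I$, and its centered part has mean squared Frobenius norm at most $Cm^2N$. By (17) and $t\le\delta$,
$$I_2\le C\big(\sqrt\delta\,\Xi_{1/2}+\sqrt{\delta t}+\delta\big)\le D/4+C(\delta+g_0^5).$$
The terms containing $D$ cancel, and (18) follows. ∎

### C. The deepening of a whole family

The map $\lambda\mapsto\lambda+f(\lambda)$ is an increasing bijection with derivative at least 1. A change of variables in the joint density of the eigenvalues gives, for any set $\mathcal A$ of matrices,
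$$\Pr\{J\in\mathcal A\}=\mathbb E\big[\mathbf 1_{J_+\in\mathcal A}\,\mathcal L\big].$$
With $f[\lambda,\lambda']=(f(\lambda)-f(\lambda'))/(\lambda-\lambda')\in[0,1]$, the density satisfies
$$\log\mathcal L\ge-\frac N4\sum_i\big(2\lambda_if(\lambda_i)+f(\lambda_i)^2\big)+\sum_{i<j}\log\big(1+f[\lambda_i,\lambda_j]\big).$$
Use $\log(1+y)\ge y-y^2/2$ and Wigner's theorem. The linear terms cancel by the semicircle identity $\int\lambda f\,d\mu_0=\iint f[\lambda,\lambda']\,d\mu_0d\mu_0$. Thus, in probability,
$$\frac{\log\mathcal L}{N^2}\ge-\frac14\int f^2d\mu_0-\frac14\iint f[\lambda,\lambda']^2d\mu_0d\mu_0-o(1)\ge-C\eta^3.$$
For the last inequality, note that $f[\lambda,\lambda']$ vanishes unless one argument, say $\lambda$, exceeds $2-\eta$. It is then at most $\min\{1,\eta/(2-\lambda')\}$. We conclude that
$$\Pr\{J_+\in\mathcal A\}\le e^{C\eta^3N^2}\Pr\{J\in\mathcal A\}+o(1).\tag{20}$$

Suppose that $J$ has a $\delta$-orthogonal, $\delta$-deep family. Since $J_+=2J-J_-$, Lemma 4 shows that, outside an event of vanishing probability, this family satisfies
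$$\operatorname{Tr}\mathbf S^{\top}J_+\mathbf S\ge mN\big(e_*+c_1\eta^{5/4}-2\delta\big).\tag{21}$$
Let $\mathcal A$ be the set of matrices of norm at most 3 that satisfy (21), in place of $J_+$, for some $\delta$-orthogonal family. Choose
$$\eta=c_3t^{2/3},\qquad g_0=c_2\eta^{1/4},\qquad\delta=c_2\eta^{5/4},$$
with $c_2$ so small that $2\delta+C_1(g_0^5+\delta)\le c_1\eta^{5/4}/4$.

For small $t$, Lemma 5 applies with $x=c_1\eta^{5/4}/2$. It gives $\Pr\{J\in\mathcal A\}\le\exp(-ct\eta^{3/2}N^2)$, with $c$ independent of $c_3$. Since $\eta^3=c_3^{3/2}\,t\eta^{3/2}$, the right side of (20) tends to zero if $c_3$ is small. This proves the nonexistence statement in Theorem 3.

## VI. The weights of the expansion

The matrices $T^{(j)}$ have zero diagonal, so $w_j\ge0$. From $T^{(j+1)}\preceq T^{(j)}+(w_j/N)I$ we get $w_{j+1}\le w_jN/(N-1)$. Also $w_0\to e_*$, and the trial function $\gamma=0$ shows that $e_*<1.6$. For small $t$ it follows that
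$$w_j\le2,\qquad w_l\le w_j+Ct\qquad(j\le l\le m).\tag{22}$$
By (1), for $j\le m$,
$$w_j=\frac{S_j^{\top}JS_j}N-\sum_{l<j}w_l\Big(\frac{S_l^{\top}S_j}N\Big)^2+O(t).\tag{23}$$

Suppose that $t\le\delta\le e_*/2$ and that $w_j\ge e_*-\delta$ for all $j<n$, where $n\le m$. The first term in (23) is at most $e_*+o(1)$. Hence, for each $j<n$, that term is at least $e_*-C\delta$ and the sum of squared overlaps is at most $C\delta$. The family $S_0,\dots,S_{n-1}$ is therefore $C\delta$-orthogonal and $C\delta$-deep.

*The loss is at least $ct^{5/6}$.* If $w_m\ge e_*-c't^{5/6}$, then by (22) the preceding observation applies with $n=m$ and $\delta=2c't^{5/6}$. For small $c'$ this contradicts Section V.

*The loss is at most $Ct^{5/6}$.* Put $\delta=C't^{5/6}$, and suppose that $n\le m$ is the first index with $w_n<e_*-\delta$. Let $\mathbf S=(S_0,\dots,S_{n-1})$ and
$$A=\frac1N\sum_{j<n}w_jS_jS_j^{\top}\preceq\frac2N\,\mathbf S\mathbf S^{\top}.$$
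Comparing eigenvalues gives
$$\|(A-2)_+\|_2^2\le\frac4N\,\|\mathbf S^{\top}\mathbf S/N-I\|_F^2\le C\delta t.$$
Since $T^{(n)}\succeq T-A$, inequality (2) yields $w_n\ge e_*-C(t^{5/6}+\sqrt{\delta t})$. For large $C'$ this contradicts the choice of $n$.

This proves Theorem 1. The first $m$ terms of the expansion also supply the family required in Theorem 3. ∎

## VII. Discussion

After $tN$ steps the standard deviation of the matrix elements has changed by a factor $1-O(t)$, while the depth has changed by order $t^{5/6}$. So, even after normalization, the remainder has a strictly shallower global minimum than an SK matrix. By Theorem 2, the greedy expansion reduces the depth as fast, up to a constant factor, as any transformation of the same rank and bounded norm.

The exponent has a simple interpretation. The top $tN$ eigenvalues occupy an interval of width $t^{2/3}$. The walk that builds a deep configuration depends on these particular eigenvectors only while $1-\chi(q)\asymp q^2$ is below $t^{1/3}$, that is, for a time $t^{1/6}$. The loss is the product $t^{2/3}\cdot t^{1/6}$.

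We have determined the order of the loss for small $t$. We have not shown that $w_{\lfloor tN\rfloor}$ converges, nor found the coefficient of $t^{5/6}$. The proofs use dense Gaussian matrices and do not cover the Edwards–Anderson model.

## Appendix: Derivation of the basic relations

*Proof of (4).* Since $d\Phi_x=a\,dW$ and $\mathbb E\Phi_x^2=q$, we have $\mathbb Ea_q^2=1$. In particular $a_0=1$, and the equation for $da$ gives $\chi'=-\gamma$.

Itô's formula for $\Phi(q,X_q)$ and for $X_q\Phi_x(q,X_q)$ gives, as $q\to1$,
$$\mathbb E|X_1|=\Phi(0,0)+\frac12\int_0^1q\gamma\,dq=\int_0^1(q\gamma+\chi)\,dq.$$
Hence $e_*=2\int_0^1\chi$.

Differentiating $\mathbb Ea^2=1$ gives $2\gamma\,\mathbb Ea^3=\mathbb E\Phi_{xxx}^2$. Therefore $\gamma'(0)=\Phi_{xxxx}(0,0)^2/2$. The function $\varphi=-\Phi_{xxx}$ is nonnegative on $x>0$, vanishes at $x=0$, and solves
$$\varphi_q+\tfrac12\varphi_{xx}+\gamma\Phi_x\varphi_x+3\gamma\Phi_{xx}\varphi=0.$$
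It is not identically zero at any time, because $\Phi_{xx}$ is positive and integrable. The strong maximum principle and Hopf's boundary lemma give $\varphi_x(0,0)>0$. Thus $\gamma'(0)>0$, which proves the last relation in (4). ∎

*Proof of Lemma 1.* Let $\mathcal D=\mathbb R^N$, with scalar product $\overline{xy}$. On $\bigoplus_{n\ge1}\mathcal D^{\otimes n}$, let diagonal matrices act on the first factor, and let $\ell\xi=1\otimes\xi$. Then $\ell^*\zeta\ell=\bar\zeta$ for every diagonal $\zeta$.

Consider a fixed word in $J$ and bounded diagonal matrices. By Wick's formula, its expected normalized trace is the sum over noncrossing pairings, up to a uniform error $O(1/N)$. This sum is the expectation of the same word in the vector $1\in\mathcal D$, with $J$ replaced by $\ell+\ell^*$.

On $\{\|J\|\le3\}$, the normalized trace is Lipschitz in Frobenius norm with constant $O(N^{-1/2})$. A Lipschitz extension has fixed-size deviations with probability exponentially small in $N^2$. The diagonal matrices have nets of size $e^{O(N)}$. The convergence is therefore almost sure and uniform in the diagonal matrices. By polynomial approximation it extends to words containing continuous functions of $L(b)$.

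It remains to compute in the model. There we have the factorization used by Lehner [19],
$$L(b)=(1-b\ell)^*\,b^{-1}\,(1-b\ell),\qquad\|b\ell\|=\|b\|_2.$$
So $L(b)\succeq\kappa$, which gives (a). Direct substitution shows that, for $\zeta\in\mathcal D$,
$$G(b)\zeta=\sum_{n\ge1}b^{\otimes(n-1)}\otimes b\zeta.$$
Taking scalar products gives (b), the value of $\tau G$, and $\tau(\zeta G^2)=\overline{\zeta b^2}/(1-\overline{b^2})$. Uniformity in $\zeta$ gives the diagonal of $G^2$.

The derivative of $L(b)$ in the direction $b^2$ is the scalar $-(1-\overline{b^2})$. The corresponding derivative of $G$ is thus $(1-\overline{b^2})G^2$. Differentiating $\tau G^2$ gives $\tau G^3$, which completes (c).

Finally, $b\mapsto G(b)1=\sum_nb^{\otimes n}$ has bounded first and second derivatives, in the norm $\|\cdot\|_2$, on every ball of radius less than 1. Taylor's formula gives (d). ∎
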